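# REGULARITY BEYOND LIPSCHITZ CONTINUITY FOR CONTROL PROBLEMS WITH INDEPENDENT STATE AND CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex control problems with linear dynamics and any finite number of control constraints and first order state constraints are considered. It is assumed that an interior point exists, that the cost has a positive definite Hessian in the control, and that the active constraints are independent. The optimal control and the dual variables are then known to be Lipschitz continuous on the open time interval. For data of class $C^3$, their derivatives are proved to have bounded variation. For data of class $C^{r+2}$, the derivatives have bounded variation of order $r$. Consequently the control and the dual variables can be approximated uniformly to order $N^{-r-1}$ with $N$ polynomial pieces, as in a problem without constraints. Nothing is assumed about the number of junction times. The results extend to continuous regular extremals of nonlinear problems. For affine state constraints and a strongly convex cost, the dual Ritz method is shown to converge with order $3/2$ on arbitrary grids and with order $r+1$ on suitable grids. Both orders are sharp.

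## 1. Introduction

This paper concerns the smoothness of the primal and dual solutions of the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\inf\ c(x,u)=\int_0^1h(x(t),u(t),t)\,dt\\
&\text{subject to }\ \dot x=A(t)x+B(t)u,\quad x(0)=x_0,\\
&\qquad\qquad\ \ K_c(u(t),t)\le0,\quad K_s(x(t),t)\le 0,
\end{aligned}
$$

where $h$, $K_c$ and $K_s$ are convex in $(x,u)$. Hager and Mitter [1] proved that the Lagrange dual has a solution when an interior point exists. The multipliers $p$ and $v$ of the dynamics and the state constraints have bounded variation, and the multiplier $w$ of the control constraints is integrable. They asked whether these spaces are the smallest possible. The answer governs the convergence rate of the Ritz method for the dual problem.

Under an independence condition, Hager [2] proved that $u,p,w,v$ are Lipschitz continuous. Later work, such as [3] and [4], widened the class of problems. For smooth data and several constraints, however, Lipschitz continuity is the strongest general conclusion known to us. Estimates that require more have assumed it. The order $3/2$ for the dual Ritz method in [5] presupposes finitely many breakpoints, and the recent high order method in [6] uses a known finite sequence of arcs. The second order estimate for control constrained problems in [7] assumes that $\dot u$ has bounded variation. Yet even for $C^\infty$ data, $\dot u$ can jump infinitely often.

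It is proved here that $\dot u,\dot p,\dot w,\dot v$ have bounded variation under the independence condition, and that each further derivative of the data yields one further order of variation. The closest precedent for the first statement is the theorem of Brézis and Kinderlehrer [8] on the scalar obstacle problem. Scalar comparison arguments do not apply to (P), because the constraints are coupled through a matrix whose off-diagonal entries have arbitrary signs. The second statement is analogous to the regularity theorem of DeVore and Lucier [9] for scalar conservation laws.

The principal result is proved in §2 by induction on the number of constraints. The main step shows that, while the forcing term is nearly constant, time can be cut into a bounded number of pieces on each of which one constraint can be eliminated. This step uses a Lyapunov function modeled on the monotonicity formula of Weiss [10]. Section 3 treats nonlinear dynamics and, for the bounded variation statement only, state constraints of higher order. Section 4 gives the error estimates for the Ritz method. Two subdivision lemmas appear in the Appendix.

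*Notation.* The Euclidean norm and inner product are $|a|$ and $a\cdot b$. Positive constants, which may change from line to line, are denoted by $C$ and $\gamma$. Unless stated otherwise, intervals are bounded and open, and relations involving derivatives hold almost everywhere. For an integer $r\ge1$:

- $\|f\|_I$ is the essential supremum of $|f|$ on $I$;
- $E_r(f;I)$ is the minimum of $\|f-\pi\|_I$ over polynomials $\pi$ of degree less than $r$;
- $V_r(f;J)=\sup\sum_jE_r(f;I_j)^{1/r}$, taken over finite families of disjoint intervals $I_j\subset J$;
- $\mathcal V^r$ is the space of bounded measurable $f$ with $V_r(f;(0,1))<\infty$.

The members of $\mathcal V^r$ are said to have *bounded variation of order $r$*. These spaces are due to Brudnyi [11] and Bergh and Peetre [12]. Up to changes on null sets, $\mathcal V^1$ is the usual space of functions of bounded variation.

## 2. Regularity theory

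In (P), the state is absolutely continuous and the control is essentially bounded. The dual function is

$$
L(p,w,v)=\inf\Big\{c(x,u)+\int_0^1[p\cdot(\dot x-Ax-Bu)+w\cdot K_c]\,dt+\int_{[0,1]}K_s\cdot dv\Big\},
$$

where the infimum is over all such $(x,u)$ with $x(0)=x_0$. The dual problem (D) maximizes $L$ over $p$ of bounded variation, integrable $w\ge0$, and nondecreasing $v$ with $v(1)=0$. The following smoothness and Slater conditions are used.

**(C$_r$)** The data $A,B,h,K_c,K_s$ are of class $C^{r+2}$ for $t$ in a neighborhood of $[0,1]$. The function $h$ and the components of $K_c$ and $K_s$ are convex in $(x,u)$, and $h_{uu}$ is positive definite.

**(SL)** Some continuous control $\bar u$ and its trajectory satisfy all the inequality constraints strictly on $[0,1]$.

Put $G=\partial_xK_s$ and

$$
K_s^1=\partial_tK_s+G(Ax+Bu),\qquad H=h+q\cdot(Ax+Bu)+w\cdot K_c-v\cdot K_s^1. \tag{1}
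$$

Let $(x,u)$ solve (P). We use the following facts from [1, Theorems 1, 3, 4 and Lemma 2]. Problem (D) has a solution, and its value is $c(x,u)$. For any solution $(p,w,v)$, the function $q=G^Tv-p$ on $(0,1)$ extends to an absolutely continuous function with $q(1)=0$, and

$$
\dot q=-H_x,\qquad H_u=0,\qquad w\cdot K_c=0,\qquad \int_{[0,1]} K_s\cdot dv=0. \tag{2}
$$

Proposition 1 shows that $u$ is continuous. The independence condition can therefore be stated pointwise.

**(IN)** For every $t\in[0,1]$, the rows of $\partial_uK_c(u(t),t)$ and of $G(x(t),t)B(t)$ belonging to the constraints active at $t$ form a linearly independent family.

The proposition is essentially contained in [2]. A proof is included because it is used again in §3.

**PROPOSITION 1.** *Under (C$_1$) and (SL), $u$ agrees almost everywhere with a continuous function on $[0,1]$. If (IN) also holds, the same is true of $w$ and $v$.*

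*Proof.* By (2) and convexity,
$$-w\cdot K_c(\bar u,t)\le(h_u-B^Tp)\cdot(\bar u-u).$$
Hence $w$ is essentially bounded. Discard a null set outside of which $(u,w)$ is bounded and the constraints and the pointwise relations in (2) hold.

Any limit point of $(u,w)(t)$ as $t\to t_0\pm$ satisfies the Kuhn–Tucker conditions for minimizing $h(x(t_0),u,t_0)-p(t_0\pm)\cdot B(t_0)u$ subject to $K_c(u,t_0)\le0$. The minimizer is unique, so the one-sided limits of $u$ exist.

Let $\Delta$ denote a jump at $t_0\in(0,1)$. Then $\Delta p=G^T\Delta v$. If $\Delta v_j>0$, the function $K_s(x(t),t)_j$ has a maximum at $t_0$, and so $(GB\Delta u)_j\le0$. The two minimum conditions now give
$$
\Delta h_u\cdot\Delta u\le \Delta p\cdot B\Delta u\le0.
$$
Thus $\Delta u=0$. Finally, the limit points of $w$ and the jump $\Delta v$ involve only active constraints. Subtracting the limiting equations $H_u=0$ and using (IN) shows that $\Delta v=0$ and that all limit points of $w$ coincide. At the endpoints the same argument applies from one side. ∎

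**THEOREM 1.** *Let $r\ge1$. Suppose that (C$_r$) and (SL) hold and that $(x,u)$ is a solution of (P) satisfying (IN). Let $(p,w,v)$ solve (D). Then $u,p,w,v$ are Lipschitz continuous on $(0,1)$, and*
$$
\dot u,\ \dot p,\ \dot w,\ \dot v\in\mathcal V^r .
$$
*In particular, these derivatives have bounded variation whenever the data are of class $C^3$.*

It follows that the jumps $j_1,j_2,\dots$ of the derivatives satisfy $\sum|j_i|^{1/r}<\infty$. Also, by Lemma A.2, the functions $u,p,w,v$ can be approximated uniformly to order $N^{-r-1}$ with $N$ polynomial pieces of degree $r$.

The derivatives need not be continuous. For example, minimizing $\int(u-a(t))^2dt$ subject to $u\le0$ gives $u=\min(a,0)$, and a smooth function $a$ can have infinitely many simple zeros. The count of derivatives in the theorem is the same as for unconstrained problems: the cost $h=\varphi(u)-tu$ with $\varphi\in C^{r+2}$ gives $u=(\varphi')^{-1}$, whose derivative is in general only of class $C^r$.

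The theorem will be deduced from two lemmas about a more general system. Divide the indices $1,\dots,k$ into *control indices* and *state indices*, and use the subscripts $c$ and $s$ for the corresponding parts of a vector. Two Lipschitz functions $y,z:J\to R^k$ form a *complementary pair* if

$$
y_c\ge0,\qquad z_c\ge0,\qquad y_c\cdot z_c=0, \tag{3}
$$

and if, for some primitive $\sigma$ of $y_s$,

$$
\sigma\ge0,\qquad \dot z_s\le0,\qquad \sigma\cdot\dot z_s=0. \tag{4}
$$

A zero of $\sigma_i$ in $J$ is a zero of $y_i$, and the derivative of a Lipschitz function vanishes almost everywhere on its zero set. Therefore

$$
y_i\dot z_i=\dot y_i\dot z_i=0\qquad\text{for every }i. \tag{5}
$$

Fix $\Lambda\ge1$, and let $\mathcal M$ denote the symmetric matrices with eigenvalues in $[1/\Lambda,\Lambda]$. Suppose that

$$
\dot y=M(t)\dot z+g(t),\qquad M(t)\in\mathcal M. \tag{6}
$$

Taking the inner product with $\dot z$ and using (5) gives

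$$
|\dot y|+|\dot z|\le C|g|. \tag{7}
$$

An interval is called *simple* if at least one of the $2k$ functions $y_i,z_i$ is constant on it.

**LEMMA 1.** *There are $\delta>0$ and $N$, depending only on $k\ge1$ and $\Lambda$, with the following property. Let a complementary pair on $J$ satisfy (6), and suppose that*
$$|M(t)-M_0|\le\delta,\qquad |g(t)-g_0|\le\delta|g_0|$$
*for some constant $M_0\in\mathcal M$ and some constant vector $g_0$. Then $J$ can be divided into at most $N$ simple intervals.*

*Proof.* The case $g_0=0$ follows from (7). Otherwise multiply $y,z,\sigma$ by a constant so that $|g_0|=1$. Then $\dot y$ and $\dot z$ are bounded. The pairs $(M_0,g_0)$ form a compact set, so it suffices to fix a constant $M\in\mathcal M$ and a unit vector $g$, and to find $\delta$ and $N$ that work whenever

$$
|\dot y-M\dot z-g|\le\delta. \tag{8}
$$

The constants $C,\gamma$ below may depend on $(M,g)$. They do not depend on the pair, on $J$, or on $\delta$, provided $\delta$ is small.

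(a) *A local length scale.* Let $\rho(t)$ be the largest of the numbers $\sigma_i(t)^{1/2}$ for state indices, $z_i(t)$ for control indices, and $|y_i(t)|$ for all indices. By (3)–(5), an interval is simple if one of these functions has no zero in it. Since $\dot y$ and $\dot z$ are bounded, the set $J\cap(t-\gamma\rho(t),t+\gamma\rho(t))$ is simple when $\rho(t)>0$. For the same reason,

$$
\rho(t')\le C(\rho(t)+|t'-t|)\qquad(t,t'\in\bar J). \tag{9}
$$

(b) *There is a closed interval $J_0\subset\bar J$, which is a point or has simple interior, such that $\rho(t)\ge\gamma\operatorname{dist}(t,J_0)$.* Put $f=M^{-1}g\neq0$, so that

$$
M^{-1}\dot y=\dot z+f+O(\delta). \tag{10}
$$

If $f_i\ne0$ for a control index $i$, set $\phi=(M^{-1}y)_i-z_i$. Failing that, if $f_i<0$ for a state index $i$, set $\phi=(M^{-1}y)_i$. In either case $\dot\phi$ has a fixed sign, $|\dot\phi|\ge\gamma$, and $|\phi|\le C\rho$. Take for $J_0$ the point where $|\phi|$ is least.

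In the remaining case $f_c=0$ and $f_s\ge0$. Set $\phi=f_s\cdot\sigma\ge0$. By (5) and (10),
$$
\ddot\phi=f\cdot\dot y=M^{-1}\dot y\cdot\dot y+O(\delta|\dot y|).
$$
Where $\phi>0$, some state index has $f_i\sigma_i>0$. There $\dot z_i=0$, and (10) gives $|\dot y|\ge\gamma$. Thus $\ddot\phi\ge\gamma$ on $\{\phi>0\}$, while $\ddot\phi=0$ almost everywhere on $\{\phi=0\}$. In particular $\phi$ is convex.

Let $J_0$ be its set of minimum points. Then $C\rho^2\ge\phi\ge\gamma\operatorname{dist}(\cdot,J_0)^2$. If $J_0$ has interior, then $\phi=0$ on $J_0$, so some $y_i$ vanishes there. This proves (b).

Reversing time and changing the signs of $y_s$ and $z_s$ preserves (3) and (4), and transforms (8) into a relation of the same kind. Hence only the part of $J$ to the right of $J_0$ need be treated. Write it as $(0,T)$. By (b) and (9),

$$
\rho(t)\ge\gamma(t+\rho(0)). \tag{11}
$$

By (a), the portion where $t\le\rho(0)/\delta$ divides into at most $C/\delta$ simple intervals.

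(c) *A Lyapunov function for $t>\rho(0)/\delta$.* Add a constant to $z_s$ so that $z_s(0)=0$, and set
$$
X=\sigma/t^2,\qquad Y=y/t,\qquad Z=z/t.
$$
A prime denotes differentiation with respect to $\log t$. Then
$$
X'=Y_s-2X,\qquad Y'=\dot y-Y,\qquad Z'=\dot z-Z.
$$
The functions $X,Y,Z,X'$ are uniformly bounded and uniformly Lipschitz in $\log t$. From (8) and its integral,

$$
Y=MZ+g+O(\delta),\qquad Y'=MZ'+O(\delta). \tag{12}
$$

By (a) and (11), there is a $d>0$, independent of $\delta$, such that an interval is simple whenever the range of $(X,Y,Z)$ on it has diameter less than $d$.

Define the convex function
$$
\psi(\eta)=\min\{\tfrac12M^{-1}(b-g)\cdot(b-g):\ b_s=\eta,\ b_c\ge0\}.
$$
Let $\bar Y(\eta)$ be the minimizer and put $\bar Z(\eta)=M^{-1}(\bar Y(\eta)-g)$. The Kuhn–Tucker conditions show that $(\bar Y,\bar Z)$ satisfies (3) and that $\bar Z_s(\eta)$ is a subgradient of $\psi$ at $\eta$.

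Suppose that two vectors $Y,Z$ satisfy (3) and $Y=MZ+g+e$, and put $D=Z-\bar Z(\eta)$. Then $Y-\bar Y=MD+e$ and $(Y-\bar Y)_c\cdot D_c\le0$. Hence

$$
MD\cdot D\le (Y_s-\eta)\cdot D_s+|e||D|. \tag{13}
$$

With $e=0$, this shows that $\bar Z$ is Lipschitz. Thus $\psi$ is continuously differentiable and $\nabla\psi=\bar Z_s$. Now apply (13) to (12) with $\eta=2X$. Since $|X'|\le|Y-\bar Y(2X)|\le C(|D|+\delta)$, we obtain

$$
|Z-\bar Z(2X)|\le C(|X'|+\delta),\qquad
X'\cdot(Z_s-\nabla\psi(2X))\ge\gamma|X'|^2-C\delta. \tag{14}
$$

Let
$$
W=\tfrac12M^{-1}Y\cdot Y-2X\cdot Z_s+\tfrac32\psi(2X).
$$
By (12), (5) and (3), the first term has derivative $-Y_s\cdot Z_s+O(\delta)$. By (4),

$$
(X_iZ_i)'=X_i'Z_i-X_iZ_i \tag{15}
$$

for each state index. Adding the three contributions and using (14) gives

$$
W'=-3X'\cdot(Z_s-\nabla\psi(2X))+O(\delta)\le-\gamma|X'|^2+C\delta. \tag{16}
$$

(d) *Counting the pieces.* The range of $\log t$ may be unbounded, so the error in (16) cannot simply be integrated. Instead we use the set
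$$
\mathcal B=\{(Y_s/2,Y,Z):\ Y=MZ+g,\ \ Y_iZ_i=0\text{ for all }i\}.
$$
It has at most $2^k$ points, because the principal submatrices of $M$ are invertible.

Starting from the right, divide the range of $\log t$ into windows of length one, with at most one shorter remainder. For $\delta\le\theta\le1$, call a window *$\theta$-quiet* if $|X'|\le\theta$ throughout it.

On a $\theta$-quiet window, $X$ and $Z$ vary by $O(\theta)$, by (14). Integration of (15) then shows that $X_iZ_i=O(\theta)$ throughout the window. Hence $Y_iZ_i=O(\theta)$ for every index, and one of $Y_i,Z_i$ is $O(\theta^{1/2})$. Together with (12), this gives

$$
\operatorname{dist}((X,Y,Z),\mathcal B)\le C\theta^{1/2}\quad\text{on a $\theta$-quiet window.} \tag{17}
$$

On a window that is not $\theta$-quiet, $\int|X'|^2\ge\gamma\theta^3$, since $X'$ is Lipschitz. By (16), $W$ then decreases across the window by at least $\gamma_1\theta^3$, provided $\delta/\theta^3$ is small. Here $\gamma_1>0$ is a fixed constant.

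Choose $\theta_2$ so small that every connected set satisfying (17) with $\theta=\theta_2$ has diameter less than $d$. Any run of consecutive $\theta_2$-quiet windows is then simple. Next choose $\theta_1<\theta_2$ so small that, by (17), the values of $W$ on $\theta_1$-quiet windows lie in a neighborhood $\mathcal O$ of the finite set $W(\mathcal B)$ whose measure is at most $\gamma_1\theta_2^3/2$. Finally, fix $\delta$ small compared with $\theta_1^3$.

Let $\chi$ be a primitive of the indicator function of $R\setminus\mathcal O$. The function $\chi(W)$ is constant on a $\theta_1$-quiet window, and it does not increase across any other window. Across a window that is not $\theta_2$-quiet, it decreases by at least $\gamma_1\theta_2^3/2$. Since $W$ is bounded, the number of such windows is bounded.

Each of these windows, and the remainder, divides into a bounded number of simple intervals, because $(X,Y,Z)$ is Lipschitz. The rest of the range consists of a bounded number of runs of $\theta_2$-quiet windows. ∎

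**LEMMA 2.** *Let a complementary pair on $J$ satisfy (6), with $M$ uniformly continuous.*

(i) *If $M$ and $g$ have bounded variation, then $V_1(\dot z;J)<\infty$.*

(ii) *Suppose that, for a continuously differentiable curve $\xi$,*
$$
\dot\xi=F(\xi,z),\qquad y=\Phi(\xi,z),\qquad M=\Phi_z,\qquad g=\Phi_\xi F,
$$
*where $F$ is $C^r$ and $\Phi$ is $C^{r+1}$ near a compact set containing the range of $(\xi,z)$. Then, for every function $\Psi$ of class $C^{r+1}$ near that set,*
$$V_r\Big(\frac d{dt}\Psi(\xi,z);J\Big)<\infty.$$

*Proof.* Let $e$ denote the function whose variation is to be bounded, and put $r=1$ in case (i).

Let $\alpha,\beta$ be disjoint sets of indices, and let $R$ be the set of the remaining indices. An *$(\alpha,\beta)$-interval* is an interval on which $y_\alpha$ and $z_\beta$ are constant. Define $\zeta$ by $\zeta_\alpha=-M_{\alpha\alpha}^{-1}g_\alpha$ and $\zeta_i=0$ for $i\notin\alpha$. On an $(\alpha,\beta)$-interval, elimination of $\dot z_\alpha$ gives

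$$
\dot y_R=\tilde M\dot z_R+\tilde g,\qquad
\tilde M=M_{RR}-M_{R\alpha}M_{\alpha\alpha}^{-1}M_{\alpha R},\qquad
\tilde g=g_R+M_{R\alpha}\zeta_\alpha .
$$

The Schur complement $\tilde M$ lies in $\mathcal M$, and $(y_R,z_R)$ is a complementary pair. The difference $\dot z-\zeta$ is linear in $\dot z_R$, with bounded coefficients. Hence, by (7),

$$
|\dot z-\zeta|\le C|\tilde g|. \tag{18}
$$

When $R$ is empty, $|\tilde g|$ is read as zero. Moving an index $i$ from $R$ to $\beta$ deletes a component of $\tilde g$. Moving it to $\alpha$ also replaces each remaining $\tilde g_j$ by $\tilde g_j-\tilde M_{ji}\tilde g_i/\tilde M_{ii}$. In either case the new vector has norm at most $C|\tilde g|$.

We claim that there is a finite measure $\mu$ on $J$ such that, with
$$\omega(I)=|I|^{1-1/r}\mu(I)^{1/r},$$
every $(\alpha,\beta)$-interval $I$ satisfies

$$
E_r(\tilde g;I)\le\omega(I)^r+C|I|\,\|\tilde g\|_I,\qquad
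E_r(e;I)\le\omega(I)^r+C\|\tilde g\|_I. \tag{19}
$$

In case (i), $\tilde g$ and $\zeta$ are Lipschitz functions of $(M,g)$. Take for $\mu$ a multiple of the variation measure of $(M,g)$, and use (18).

In case (ii), $\Theta=(F,\zeta)$ is a $C^r$ vector field in the variables $(\xi,z)$. By (18), the velocity of $(\xi,z)$ on $I$ is $\Theta+O(|\tilde g|)$. Given a $C^r$ function $D_0$ of $(\xi,z)$, let $D_{j+1}$ be the derivative of $D_j$ along $\Theta$. Then
$$
\frac d{dt}D_j(\xi,z)=D_{j+1}(\xi,z)+O(|\tilde g|)\qquad(0\le j<r),
$$
and $D_r$ is bounded. Integrating $r$ times gives
$$E_r(D_0(\xi,z);I)\le C|I|^r+C|I|\,\|\tilde g\|_I.$$
Apply this to $\tilde g$ and to the derivative of $\Psi$ along $\Theta$. The latter differs from $e$ by $O(|\tilde g|)$. Thus (19) holds with $\mu$ a multiple of Lebesgue measure.

By Hölder's inequality, $\sum\omega(I_j)\le\omega(I)$ for disjoint intervals $I_j\subset I$. We now prove, by induction on the size of $R$, that

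$$
V_r(e;I)\le C\big(\omega(I)+\|\tilde g\|_I^{1/r}\big) \tag{20}
$$

for every sufficiently short $(\alpha,\beta)$-interval $I$. For empty $R$, this follows from (19).

Let $R$ be nonempty. Take $\delta<1$ from Lemma 1 and the corresponding $\eta$ from Lemma A.1. If $I$ is short, then $\tilde M$ varies by at most $\delta$ on $I$, and the factor $C|I|$ in (19) is at most $\eta$. Apply Lemma A.1 to $\tilde g$, and then apply Lemma 1 to $(y_R,z_R)$ on each interval obtained. The result is a countable family of disjoint intervals $I_n\subset I$, simple for $(y_R,z_R)$, such that $\tilde g=0$ almost everywhere on $I\setminus\bigcup I_n$ and

$$
\sum_n\|\tilde g\|_{I_n}^{1/r}\le C\big(\omega(I)+\|\tilde g\|_I^{1/r}\big). \tag{21}
$$

On each $I_n$ one more index can be moved out of $R$. The induction hypothesis therefore gives
$$V_r(e;I_n)\le C\big(\omega(I_n)+\|\tilde g\|_{I_n}^{1/r}\big).$$

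Consider finitely many disjoint intervals $T\subset I$. By the last inequality and (21), those contained in some $I_n$ contribute to $\sum E_r(e;T)^{1/r}$ at most the right side of (20). For each of the others, (19) gives
$$
E_r(e;T)^{1/r}\le\omega(T)+C\sum_{n:\ I_n\cap T\ne\emptyset}\|\tilde g\|_{I_n}^{1/r}.
$$
Such a $T$ contains an endpoint of every $I_n$ that it meets, so each $n$ occurs for at most two intervals $T$. Summing and using (21) proves (20).

Finally, take $\alpha=\beta=\emptyset$ and divide $J$ into finitely many short intervals. Test intervals containing a point of division make a bounded contribution, since $e$ is bounded. ∎

*Proof of Theorem 1.* Use the continuous representatives from Proposition 1. By compactness, it suffices to work on $J=(0,1)\cap U$, where $U$ is a small interval about a point $t_0\in[0,1]$. Constraints inactive at $t_0$ have $w_i=0$ or $v_j$ constant on $J$, and these multipliers are treated as fixed parameters. For the remaining constraints, set
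$$
K=(K_c,K_s^1),\qquad y=-K,\qquad z=(w,-v),\qquad\sigma=-K_s,\qquad \xi=(t,x,q).
$$

The functions $H_u$ and $K$ are $C^{r+1}$, the function $H_x$ is $C^r$, and $H_{uu}$ is positive definite along the solution. By the implicit function theorem, the equation $H_u=0$ determines $u$ locally as a $C^{r+1}$ function of $(\xi,z)$. Consequently $\dot\xi=F(\xi,z)$ and $y=\Phi(\xi,z)$, where $F\in C^r$, $\Phi\in C^{r+1}$, and
$$
M=\Phi_z=K_uH_{uu}^{-1}K_u^T .
$$
By (IN), $M$ lies in a set $\mathcal M$ throughout a small ball about $(\xi(t_0),z(t_0))$.

We next verify Lipschitz continuity. The curve $\xi$ is Lipschitz and the components of $z_s$ are monotone. Between any two times, (3) gives $\Delta y_c\cdot\Delta z_c\le0$. Also $\Delta y=\bar M\Delta z+O(|\Delta t|)$, where $\bar M\in\mathcal M$ is an average of $\Phi_z$. Hence
$$|\Delta z_c|\le C(|\Delta t|+|\Delta z_s|).$$
Thus $y$ and $z$ are continuous and of bounded variation. The chain rule gives $dy=M\,dz+g\,dt$, where $g=\Phi_\xi\dot\xi$ is bounded.

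By Banach's indicatrix formula, the variation measure of a continuous function of bounded variation gives no mass to the zero set of that function. By this fact and complementary slackness, $dz_i$ is concentrated on $\{y_i=0\}$, while $|dy_i|$ vanishes on that set. The densities of $dy$ and $dz$ with respect to $dt+|dz|$ are therefore orthogonal. As in (7), we obtain $|dz|\le C\,dt$.

So $(y,z)$ is a complementary pair, and Lemma 2(ii) applies. Each of $u,w,v$ and $p=G^Tv-q$ is a $C^{r+1}$ function of $(\xi,z)$, and the theorem follows. ∎

## 3. Extension to nonlinear dynamics and constraints of higher order

Convexity was used only to obtain (2), the continuity of $u,w,v$, and the positivity of $H_{uu}$. Replace $Ax+Bu$ by a function $f(x,u,t)$ in (P) and (1), and allow $K_c$ to depend on $x$. Call $(x,u,q,w,v)$ a *continuous regular extremal* if:

- $x,q$ are continuously differentiable and $u,w,v$ are continuous on $[0,1]$;
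- $(x,u)$ is feasible, $w\ge0$, $v$ is nondecreasing, and (2) holds;
- along the extremal, $H_{uu}$ is positive definite and (IN) holds with $f_u$ in place of $B$.

**THEOREM 2.** *Let $f,h,K_c,K_s$ be of class $C^{r+2}$, not necessarily convex. Along every continuous regular extremal, $u,w,v$ are Lipschitz continuous and $\dot u,\dot w,\dot v\in\mathcal V^r$.*

*Proof.* It is still true that $H$ is affine in $z$, that $H_u$ and $K$ are $C^{r+1}$, and that $H_x$ is $C^r$. The formula $\Phi_z=K_uH_{uu}^{-1}K_u^T$ is unchanged, so the proof of Theorem 1 applies as written. ∎

Return now to the convex problem. A state constraint is said to have *higher order* if its row of $G(x,t)B(t)$ vanishes identically. No independence will be required of such constraints.

**THEOREM 3.** *Suppose that (C$_1$) and (SL) hold, that $(x,u)$ solves (P), and that (IN) holds after the state constraints of higher order are omitted. Let $(p,w,v)$ solve (D). Then $u$, $w$ and the components of $v$ belonging to the other state constraints are Lipschitz continuous on $(0,1)$, and their derivatives have bounded variation.*

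*Proof.* Let $v^0$ be the multiplier of the omitted constraints. It does not appear in $H_u$. The proof of Proposition 1 therefore gives the continuity of $u$, $w$ and the other components of $v$.

Define $y$ and $z$ as in the proof of Theorem 1, leaving out the omitted constraints. Locally $u$ and $y$ are again $C^2$ functions of $(\xi,z)$, and $\xi$ is Lipschitz. The same argument shows that $z$ is Lipschitz.

Now $\dot\xi$ is a $C^1$ function of $(\xi,z,v^0)$, and $v^0$ has bounded variation. Hence $\dot\xi$, $M$ and $g=\Phi_\xi\dot\xi$ have bounded variation. Lemma 2(i) gives the conclusion for $\dot z$, and the chain rule gives it for $\dot u$. ∎

## 4. Convergence of the Ritz method

In this section $K_s$ is affine in $x$, so that $G=G(t)$, and the Hessian of $h$ in $(x,u)$ is everywhere at least $\gamma_0I$, with $\gamma_0>0$. Following [1] and [5], the dual problem is discretized in the variable $q$.

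For a grid $\mathcal G$ on $[0,1]$, let $S_r(\mathcal G)$ consist of the triples $\lambda=(q_\lambda,w_\lambda,v_\lambda)$ such that:

- $q_\lambda$ is continuous and piecewise polynomial of degree at most $r+1$, with $q_\lambda(1)=0$;
- $w_\lambda$ is nonnegative and piecewise polynomial of degree at most $r$;
- $v_\lambda$ is nondecreasing with $v_\lambda(1)=0$, and on $[0,1)$ it is continuous and piecewise polynomial of degree at most $r$.

Put $p_\lambda=G^Tv_\lambda-q_\lambda$ and $L(\lambda)=L(p_\lambda,w_\lambda,v_\lambda)$. The Ritz method maximizes $L$ over $S_r(\mathcal G)$. An approximate state and control $(x_\lambda,u_\lambda)$ are recovered by minimizing, at each time,

$$
h(x,u,t)+(\dot q_\lambda-\dot G^Tv_\lambda)\cdot x-p_\lambda\cdot(Ax+Bu)+w_\lambda\cdot K_c(u,t). \tag{22}
$$

**THEOREM 4.** *Suppose that the hypotheses of Theorem 1 and of this section hold, and let $\hat c$ be the optimal value of (P). Every $\lambda\in S_r(\mathcal G)$ satisfies*

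$$
\|x_\lambda-x\|_{L^2}^2+\|u_\lambda-u\|_{L^2}^2\le\frac2{\gamma_0}\,(\hat c-L(\lambda)). \tag{23}
$$

*Moreover, with $C$ depending only on the problem and on $r$:*

(i) *On every grid with largest cell length $\tau$, some $\lambda\in S_1(\mathcal G)$ has $\hat c-L(\lambda)\le C\tau^3$.*

(ii) *For every $N\ge1$, there is a grid with at most $CN$ cells on which some $\lambda\in S_r(\mathcal G)$ has $\hat c-L(\lambda)\le CN^{-2r-2}$.*

*Thus the $L^2$ error in the state and control given by a Ritz maximizer is $O(\tau^{3/2})$ in case (i) and $O(N^{-r-1})$ in case (ii).*

*Proof.* After integration by parts, the Lagrangian equals the integral of (22) plus a term independent of the state and control. The pointwise minimizer $(x_\lambda,u_\lambda)$ is bounded. Moreover, $x_\lambda$ is an almost everywhere limit of uniformly bounded, absolutely continuous functions starting at $x_0$. Hence $L(\lambda)$ is the value of this form of the Lagrangian at $(x_\lambda,u_\lambda)$. Its value at the optimal pair is at most $\hat c$, and strong convexity gives (23).

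For the exact multipliers, the gradient of (22) vanishes at the optimal pair, by (2). Let $\sigma=-K_s$ and $y=(-K_c,\dot\sigma)$ along that pair, now with all constraints included. Strong convexity also gives

$$
\begin{aligned}
\hat c-L(\lambda)\le{}&C\big(\|\dot q_\lambda-\dot q\|_{L^2}^2+\|w_\lambda-w\|_{L^2}^2+\|v_\lambda-v\|_{L^2}^2\big)\\
&+\int_0^1y_c\cdot w_\lambda\,dt+\int_{[0,1]}\sigma\cdot dv_\lambda .
\end{aligned} \tag{24}
$$

In the proof of Theorem 1, the full vector $y$ is locally a $C^{r+1}$ function of $(\xi,z)$. Since $K_s$ is affine, so is $\dot q=-H_x$. Lemma 2 therefore shows that
$$e=(\ddot q,\dot w,\dot v,\dot y)\in\mathcal V^r.$$

Start from any grid. On a cell $I$, let $\varepsilon=\varepsilon_I=E_r(e;I)$, and let $\pi$ be a polynomial attaining this error. Cut $I$ at the points where a nonconstant component of $\pi$ equals $\pm\varepsilon$. The number of cuts in each cell is bounded, and there are none if $r=1$. On each resulting cell $T$,

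$$
\text{each component of }e\text{ is either nonzero a.e. or bounded by }2\varepsilon. \tag{25}
$$

We construct $\lambda$ on this refined grid.

(a) Choose $\dot q_\lambda$ on $T$ to be a polynomial of degree at most $r$ within $\varepsilon|T|$ of $\dot q$. Obtain $q_\lambda$ by integrating from $t=1$.

(b) If $w_i$ vanishes on $T$, set $w_{\lambda,i}=0$ there. Otherwise choose a polynomial of degree at most $r$ with $0\le w_{\lambda,i}-w_i\le2\varepsilon|T|$. In the latter case $y_i$ vanishes on a subinterval, so (25) gives $0\le y_i\le2\varepsilon|T|$ on $T$. Since $y_iw_i=0$, in both cases
$$\int_Ty_iw_{\lambda,i}\,dt\le4\varepsilon^2|T|^3.$$

(c) Let $\pi_j$ be the component of $\pi$ that approximates $\dot v_j$, so that $\pi_j+\varepsilon\ge\dot v_j\ge0$. Set $\dot v_{\lambda,j}=\theta(\pi_j+\varepsilon)$, with $\theta\in[0,1]$ chosen so that $\dot v_{\lambda,j}$ and $\dot v_j$ have the same integral over $T$. Then
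$$\int_T|\dot v_{\lambda,j}-\dot v_j|\,dt\le4\varepsilon|T|.$$
Give $v_\lambda$ the same jump as $v$ at $t=1$. By (2), this jump contributes nothing to (24). The two functions then agree at the grid points, and $|v_{\lambda,j}-v_j|\le4\varepsilon|T|$ on $T$.

If $v_j$ is constant on $T$, so is $v_{\lambda,j}$. Otherwise $\sigma_j,\dot\sigma_j,\ddot\sigma_j$ vanish on a subset of $T$ of positive measure, and (25) gives $\sigma_j\le\varepsilon|T|^2$ on $T$. Since $\sigma_j\dot v_j=0$, in both cases
$$\int_T\sigma_j\,dv_{\lambda,j}\le4\varepsilon^2|T|^3.$$

Substitution in (24) yields
$$
\hat c-L(\lambda)\le C\sum_I\varepsilon_I^2|I|^3 .
$$
With $r=1$, the right side is at most $C\tau^3V_1(e;(0,1))^2$, which proves (i). For (ii), start from the grid of Lemma A.2, on which $\varepsilon_I\le N^{-r}$ and $|I|\le1/N$. ∎

Neither order can be raised. Take scalar $x$ and $u$, and let
$$A=B=0,\quad x_0=0,\quad K_s=-1,\quad K_c=u,\quad h=\tfrac12x^2+\tfrac12(u-a(t))^2.$$
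Then $w=\max(a,0)$ and $u_\lambda-u=w-w_\lambda$. For $a=t-\frac13$, the cell containing $\frac13$ forces an error of at least $\gamma\tau^{3/2}$ on uniform dyadic grids, for any fixed polynomial degree. For $a=1+t^{r+1}$, the squared error on each cell $T$ is at least $\gamma|T|^{2r+3}$. The total error is then at least $\gamma N^{-r-1}$ on every grid with $N$ cells.

The grid in (ii) depends on the solution, and no procedure for computing it is asserted here. The bound applies in particular when the grid points are included among the variables over which $L$ is maximized.

## Appendix. Subdivision of the time interval

The first lemma is related to the theorem that the $r$th root of a $C^r$ function has bounded variation; see Colombini, Jannelli and Spagnolo [13] and Ghisi and Gobbino [14]. A version allowing a relative error is needed, because $\tilde g$ depends on the solution and need not have $r$ derivatives.

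Given $0<\delta<1$ and a function $g$, call an interval $I$ *good* if $\|g-g_0\|_I\le\delta|g_0|$ for some constant vector $g_0$.

**LEMMA A.1.** *There are $\eta>0$ and $C$, depending only on $r,k,\delta$, with the following property. Let $\mu$ be a finite positive measure on $J$, and put $\omega(I)=|I|^{1-1/r}\mu(I)^{1/r}$. Suppose that $g:J\to R^k$ is bounded and measurable and that*
$$
E_r(g;I)\le\omega(I)^r+\eta\|g\|_I\qquad\text{for every interval }I\subset J.
$$
*Then there is a countable family of disjoint good intervals $J_n\subset J$ such that $g=0$ almost everywhere outside their union and*
$$
\sum_n\|g\|_{J_n}^{1/r}\le C\big(\omega(J)+\|g\|_J^{1/r}\big).
$$

*Proof.* Write $\nu(I)=\|g\|_I^{1/r}$. An integer $\ell\ge2$ will be chosen first and a large number $\kappa$ afterwards. Put $\eta=\kappa^{-r}$. An interval that is not good is of *type 1* if $\nu(I)\le\kappa\omega(I)$, and of *type 2* otherwise. Starting with $J$, we subdivide every interval that is not good.

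An interval $I=(a,b)$ of type 1 has $\omega(I)>0$. Cut it at
$$\sup\{t:\omega((a,t))\le\omega(I)/2\}.$$
The function $\omega$ is superadditive and is continuous along increasing sequences of open intervals. Hence both parts have $\omega\le\omega(I)/2$.

On an interval of type 2, there is a polynomial $\pi$ of degree less than $r$ with
$$\|g-\pi\|_I\le2\kappa^{-r}\|g\|_I.$$
If $r=1$ and $\kappa$ is large, this would make $I$ good. So type 2 occurs only when $r\ge2$. Divide such an interval into $\ell$ equal parts. To examine them, rescale so that $|I|=\|g\|_I=1$. Then $\frac12\le\|\pi\|_I\le2$.

Let $\Sigma$ be the set of real parts of the complex roots of the nonzero components of $\pi$. It has at most $k(r-1)$ points. Consider a part $I'$ with midpoint $t'$, lying at distance at least $D/\ell$ from $\Sigma$. If $D=D(r,\delta)\ge1$ is large enough, factoring the components of $\pi$ gives
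$$
\|\pi-\pi(t')\|_{I'}\le\tfrac\delta2|\pi(t')|,\qquad \|\pi\|_I\le(1+\ell)^{r-1}|\pi(t')|.
$$
Thus $I'$ is good when $\kappa$ is large in terms of $\ell$. The number of parts that are not good is therefore at most some $n_0=n_0(r,k,\delta)$.

If a part $I'$ is not good, then, because $\|\dot\pi\|_I\le C$,
$$
\delta|\pi(t')|<\|g-\pi(t')\|_{I'}\le2\kappa^{-r}+C/\ell .
$$
For large $\kappa$ this gives $\|g\|_{I'}\le C_0/\ell$, with $C_0$ independent of $\ell$. Fix $\ell$ so that
$$n_0(C_0/\ell)^{1/r}\le\tfrac12,\qquad (n_0/\ell)^{1-1/r}\le\tfrac12,$$
and then fix $\kappa$. In the original scale, the parts that are not good satisfy

$$
\sum\nu(I')\le\tfrac12\nu(I),\qquad\sum\omega(I')\le\tfrac12\omega(I). \tag{A.1}
$$

The second inequality uses Hölder's inequality.

Define
$$
Q(I)=\begin{cases}
\nu(I)&\text{if $I$ is good},\\
8\ell\kappa\,\omega(I)&\text{if $I$ is of type 1},\\
4\ell\kappa\,\omega(I)+2\ell\,\nu(I)&\text{if $I$ is of type 2}.
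\end{cases}
$$
Each of the two parts of an interval $I$ of type 1 has $\omega\le\omega(I)/2$ and $\nu\le\kappa\omega(I)$, and hence $Q\le Q(I)/2$. For an interval of type 2, the good parts have total $Q$ at most $\ell\nu(I)$. By (A.1), the other parts have total $Q$ at most $4\ell\kappa\omega(I)+\ell\nu(I)$. Thus subdivision never increases the sum of $Q$. The good intervals $J_n$ produced by the process therefore satisfy $\sum\nu(J_n)\le Q(J)$, which is the required estimate.

Apart from the countably many points of division, a point outside $\bigcup J_n$ lies in an infinite nested sequence of subdivided intervals. Along this sequence $\omega$ is at least halved at every step. The quantity $\nu$ is nonincreasing, is at most $\kappa\omega$ on intervals of type 1, and is at least halved after an interval of type 2. Hence $\nu\to0$. Only countably many intervals occur, so $g=0$ at almost every such point. ∎

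The second lemma is the standard approximation property of the spaces in [11] and [12].

**LEMMA A.2.** *If $f\in\mathcal V^r$, then for every integer $N\ge1$ there is a grid with at most $CN$ cells $I$, each satisfying $|I|\le1/N$ and $E_r(f;I)\le N^{-r}$. The constant depends only on $V_r(f;(0,1))$.*

*Proof.* Bounded sets of polynomials of degree less than $r$ are relatively compact. Hence $E_r(f;I)$ is the supremum of $E_r(f;I')$ over intervals $I'$ whose closure lies in $I$. It follows that $E_r(f;(a,t))\to0$ as $t\downarrow a$. Otherwise there would be infinitely many disjoint intervals on which $E_r$ exceeds a fixed positive number.

Put $t_0=0$. While $t_j<1$, let $t_{j+1}$ be the largest $t\le1$ with $E_r(f;(t_j,t))\le N^{-r}$. By the preceding remarks, it exists and exceeds $t_j$. On each of the disjoint intervals $(t_{2j},t_{2j+2})$ we have $E_r^{1/r}>1/N$. The process therefore stops after at most $2NV_r(f;(0,1))+1$ steps. Adding the points $i/N$ completes the grid. ∎

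## REFERENCES

[1] W. W. HAGER AND S. K. MITTER, *Lagrange duality theory for convex control problems*, SIAM J. Control Optim., 14 (1976), pp. 843–856.

[2] W. W. HAGER, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), pp. 321–338.

[3] G. N. GALBRAITH AND R. B. VINTER, *Lipschitz continuity of optimal controls for state constrained problems*, SIAM J. Control Optim., 42 (2003), pp. 1727–1744.

[4] J. F. BONNANS, *Lipschitz solutions of optimal control problems with state constraints of arbitrary order*, Ann. Acad. Rom. Sci. Ser. Math. Appl., 2 (2010), pp. 78–98.

[5] W. W. HAGER, *The Ritz–Trefftz method for state and control constrained optimal control problems*, SIAM J. Numer. Anal., 12 (1975), pp. 854–867.

[6] E. TRÉLAT AND D. MORTARI, *State-constrained optimal control with the theory of functional connections: squared slacks and junction exponents*, arXiv:2611.13047, 2026.

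[7] A. L. DONTCHEV, W. W. HAGER AND V. M. VELIOV, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[8] H. BRÉZIS AND D. KINDERLEHRER, *The smoothness of solutions to nonlinear variational inequalities*, Indiana Univ. Math. J., 23 (1974), pp. 831–844.

[9] R. A. DEVORE AND B. J. LUCIER, *High order regularity for conservation laws*, Indiana Univ. Math. J., 39 (1990), pp. 413–430.

[10] G. S. WEISS, *A homogeneity improvement approach to the obstacle problem*, Invent. Math., 138 (1999), pp. 23–50.

[11] YU. A. BRUDNYI, *Spline approximation and functions of bounded variation*, Dokl. Akad. Nauk SSSR, 215 (1974), pp. 511–513.

[12] J. BERGH AND J. PEETRE, *On the spaces $V_p$ $(0<p\le\infty)$*, Boll. Un. Mat. Ital. (4), 10 (1974), pp. 632–648.

[13] F. COLOMBINI, E. JANNELLI AND S. SPAGNOLO, *Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 10 (1983), pp. 291–312.

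[14] M. GHISI AND M. GOBBINO, *Higher order Glaeser inequalities and optimal regularity of roots of real functions*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 12 (2013), pp. 1001–1021.
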